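\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{The Optimal Approximation Ratio for\\ Submodular Sequencing from Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to select and order $k$ out of $n$ items when the objective is a sum of monotone submodular functions of curvature $c$, each evaluated on a prefix, and is observed only on random sequences. For two-stage uniform samples, Yuan and Tang obtained the ratio $\max\{(1-c)^2,\alpha\rho(c)\}-o(1)$, where $\rho(c)=\frac{1-c}{1+c-c^2}$ and $\alpha\le e^{-k^2/n}$. We determine the optimal ratio. Polynomially many samples give $\rho(c)-o(1)$ for every $k\le n$, so the factor $\alpha$ can be removed. Conversely, if $k\to\infty$, however slowly, no algorithm beats $\rho(c)$ by a constant, even if it designs the sampling distribution and observes exact utilities. Sequencing is thus strictly harder than set selection, where two-stage samples give $1-c$. We also determine when the curvature has to be known: a single algorithm can be optimal throughout a nondegenerate interval of curvatures if and only if that interval lies in $[1/2,1]$.
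\end{abstract}

\section{Introduction}
Submodular functions model diminishing returns in tasks such as summarization, active learning and recommendation. When the selected items are presented as a list, their order affects the outcome too. In \emph{sequential submodular maximization} \citep{ANSS}, there is a ground set $\Omega$ of $n$ items and there are submodular functions $f_1,\dots,f_k$. We seek a sequence $\pi$ of $k$ items that maximizes $F(\pi)=\sum_t f_t(\pi_{[t]})$, where $\pi_{[t]}$ is the prefix of length $t$. In online retail, for example, $f_t$ accounts for the purchases of those customers who look at $t$ products.

A retailer rarely knows these functions, but it does have records of displayed lists and their outcomes. Motivated by this, \citet{YT} asked how well $F$ can be optimized from samples. In their model a sample has a uniformly random length and uniformly random items, and each $f_t$ is monotone with \emph{curvature} $c$: an item always keeps at least a $1-c$ fraction of its singleton value. Their main theorem gives the ratio
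\begin{equation}\label{eq:old}
\max\{(1-c)^2,\ \alpha\rho(c)\}-o(1),\qquad
\rho(c)=\frac{1-c}{1+c-c^2},\qquad \alpha=\binom{n-k}{k}\Big/\binom nk .
\end{equation}
Since $\alpha\le e^{-k^2/n}$, the second term vanishes when $k\gg\sqrt n$. Their algorithm also needs $c$ as input; without it, the guarantee is $(1-c)^2$. This leaves three questions. Is the factor $\alpha$ necessary? Can one go beyond $\rho(c)$? Must $c$ be known? We answer all three.

\begin{enumerate}
\item The ratio $\rho(c)-\varepsilon$ is achievable for all $1\le k\le n$ (Theorem~\ref{thm:alg}). For $k\gg\sqrt n$, this raises the guarantee from $0.25$ to $0.4$ at $c=0.5$, and from $0.01$ to more than $0.09$ at $c=0.9$.
\item The ratio $\rho(c)$ is optimal once $k$ exceeds a constant that depends on $c$, the accuracy and the degree of the polynomial sample bound (Theorem~\ref{thm:hard}). This holds for every sampling distribution, with exact observations and unlimited computation.
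\item One algorithm that is not told $c$ attains $\rho(c)-\varepsilon$ for all $c\ge1/2$ simultaneously. No algorithm does so on a nondegenerate interval that reaches below $1/2$ (Theorem~\ref{thm:unknown}). For completely unknown $c$, we improve $(1-c)^2$ to $(1-c)/(1+c)$.
\end{enumerate}

\section{Related Work}
With oracle access to monotone functions $f_t$, \citet{ANSS} gave an optimal $(1-1/e)$-approximation for sequential submodular maximization, and \citet{TY} treated non-monotone functions. Curvature was introduced by \citet{CC}. For set functions, \citet{BRS17} showed that samples do not permit any constant ratio in general, and \citet{BRS16} identified $\rho(c)$ as the tight ratio under the uniform distribution over feasible sets. Their algorithm compares a random set with the items of largest estimated marginal value.

The closest work is that of \citet{YT}, who carried this algorithm over to sequences by means of a matching between items and positions. A conference version appeared as \citet{YCGT}; our comparisons refer to the arXiv version. We use the same two candidate solutions as they do. What is new on the algorithmic side is the analysis, a rule for choosing between the candidates without knowing $c$, and a high-probability variant.

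From \citet{BRS16} we also borrow the idea of a hard instance with good, bad and poor items, in which good and bad items look alike on the samples. Their hardness result does not transfer to the present model, however. Two-stage samples include singletons, so when $f_k$ is the only nonzero function, the $k$ best singletons already give $1-c$, which exceeds $\rho(c)$ for $0<c<1$. A tight instance must conceal the good items at every sample length. Ours does so by making the terms for different prefixes cancel exactly, and it uses many scales of prefix length to make the cost of this cancellation negligible.

\section{Preliminaries and Problem Formulation}
Write $[m]=\{1,\dots,m\}$, $z_+=\max\{z,0\}$ and $f(i\mid S)=f(S\cup\{i\})-f(S)$. All set functions are normalized so that $f(\emptyset)=0$. A function $f$ is monotone and submodular if, for every $i$, the marginal $f(i\mid S)$ is nonnegative and nonincreasing in $S\subseteq\Omega\setminus\{i\}$. It has curvature $c$ if in addition $f(i\mid S)\ge(1-c)f(\{i\})$ whenever $i\notin S$. As in \citet{YT}, $c$ is thus an upper bound. These properties are preserved by nonnegative linear combinations. Throughout,
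\[
u=1-c,\qquad \tau(c)=\frac1{1+cu},\qquad \rho(c)=u\,\tau(c).
\]
Since $1-\tau(c)=cu\,\tau(c)$, all real numbers $X,Y$ satisfy
\begin{equation}\label{eq:id}
\rho(c)\,(X+cY)=Y+\tau(c)\,(uX-Y).
\end{equation}

\subsection{Utility Function}
An \emph{instance of curvature $c$} consists of monotone submodular functions $f_1,\dots,f_k$ of curvature $c$ on $\Omega$, where $k\le n=|\Omega|$. A sequence $\pi$ is a list of at most $k$ distinct items, and $\pi_{[t]}$ is the set of its first $\min\{t,|\pi|\}$ items. Its utility is
\[
F(\pi)=\sum_{t\in[k]}f_t(\pi_{[t]}).
\]
Let $\pi^*$ be an optimal sequence of length $k$, and assume $\OPT=F(\pi^*)>0$. An observation of $\pi$ is a random variable $\phi(\pi)\in[0,\delta]$ with mean $F(\pi)$. We measure the noise level by $\kappa=\delta/\OPT\ge1$. For exact observations we may take $\kappa=1$.

\subsection{Problem Formulation}
A \emph{two-stage uniform sample} is a pair $(\pi,\phi(\pi))$, where the length of $\pi$ is uniform on $[k]$ and $\pi$ is uniform among the sequences of that length. Given independent samples, we want a sequence of utility at least $\gamma\,\OPT$, with $\gamma$ as large as possible. Our sample bounds are polynomial whenever $\kappa$ is. The derivation of \eqref{eq:old} also needs a bound on $\kappa$, since it absorbs an additive error $\delta/n$ into $o(1)\cdot\OPT$.

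Our hardness results apply to a larger class of algorithms. A \emph{non-adaptive algorithm with budget $N$} draws a list of at most $N$ sequences from any joint distribution that does not depend on the functions $f_t$. It receives their exact utilities and then outputs a sequence, with no limit on computation. Such an algorithm can simulate $N$ samples from any fixed distribution. If $F$ is scaled into $[0,1]$, it can also simulate binary purchase feedback.

\section{Algorithm Design}
For $i\in\Omega$ and $t\in[k]$, let $R_{t-1,-i}$ be a uniformly random subset of $\Omega\setminus\{i\}$ of size $t-1$. The expected gain from placing $i$ at position $t$ after a random prefix is
\[
\Delta(i,t)=\sum_{j=t}^k\E\big[f_j(i\mid R_{t-1,-i})\big].
\]
This is the mean utility of the sequences of length $t$ that end in $i$, minus the mean utility of the sequences of length $t-1$ that avoid $i$. We estimate each mean by the average of the corresponding samples, taking the second to be $0$ when $t=1$ and any empty average to be $0$. Let $\widetilde\Delta(i,t)$ be the positive part of the difference of the two averages.

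For a sequence $\pi$ of length $k$, put $W(\pi)=\sum_t\Delta(\pi_t,t)$ and $\widetilde W(\pi)=\sum_t\widetilde\Delta(\pi_t,t)$. The first candidate solution is a maximizer $\pi^s$ of $\widetilde W$, computed in polynomial time by maximum weight bipartite matching. The second is a uniformly random sequence $\Pi$ of length $k$. Define
\[
\widetilde M=\widetilde W(\pi^s),\qquad \mu=\E[F(\Pi)],\qquad
\widetilde\mu=\frac1n\sum_{i\in\Omega}\sum_{t\in[k]}\widetilde\Delta(i,t).
\]
Adding the items of $\Pi$ one at a time shows that $\mu=\frac1n\sum_{i,t}\Delta(i,t)$, so $\widetilde\mu$ estimates $\mu$. Since $\widetilde\mu$ is the average of $\widetilde W$ over all sequences of length $k$, we have $0\le\widetilde\mu\le\widetilde M$.

Algorithm~\ref{alg} offers three rules for choosing between the candidates. Only Rule A uses $c$.

\begin{algorithm}[ht]
\caption{Match-or-Randomize}\label{alg}
\begin{algorithmic}[1]
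\STATE Compute $\pi^s$, $\widetilde M$ and $\widetilde\mu$ from the samples.
\STATE Set $q$ by one of the following rules.\\
\quad Rule A: $q=1$ if $(1-c)\widetilde M\ge\widetilde\mu$, and $q=0$ otherwise.\\
\quad Rule B: $q=1/(1+r-r^2)$, where $r=\min\{\widetilde\mu/\widetilde M,\,1/2\}$ (and $r=0$ if $\widetilde M=0$).\\
\quad Rule C: $q=1$.
\STATE With probability $q$ set $\pi^\diamond=\pi^s$. Otherwise set $\pi^\diamond=\Pi$.
\RETURN $\pi^\diamond$
\end{algorithmic}
\end{algorithm}

\section{Performance Analysis}
We first analyze Algorithm~\ref{alg}. We then construct a family of instances that yields both hardness results.

\subsection{The Approximation Guarantee}
The factor $\alpha$ in \eqref{eq:old} is the probability that $\Pi$ and $\pi^*$ are disjoint. The following inequality holds for overlapping sets as well, so there is no need to condition on that event.

\begin{lemma}\label{lem:overlap}
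If $f$ is monotone and submodular with curvature $c$, then for all $O,R\subseteq\Omega$,
\[
f(O)\le c\,f(R)+\sum_{i\in O}f(i\mid R\setminus\{i\}).
\]
\end{lemma}
\begin{proof}
Curvature and submodularity give
\[
f(O)+u\sum_{i\in R\setminus O}f(\{i\})\le f(O\cup R)\le f(R)+\sum_{i\in O\setminus R}f(i\mid R).
\]
Curvature also gives $u\sum_{i\in R\cap O}f(\{i\})\le\sum_{i\in R\cap O}f(i\mid R\setminus\{i\})$. Adding the two bounds, we get
\[
f(O)+u\sum_{i\in R}f(\{i\})\le f(R)+\sum_{i\in O}f(i\mid R\setminus\{i\}).
\]
The claim follows because $\sum_{i\in R}f(\{i\})\ge f(R)$.
\end{proof}

\begin{lemma}\label{lem:weights}
In an instance of curvature $c$, every sequence $\pi$ of length $k$ satisfies $F(\pi)\ge uW(\pi)$. Moreover, $\OPT\le W(\pi^*)+c\mu$.
\end{lemma}
\begin{proof}
Let $v(i,t)=\sum_{j\ge t}f_j(\{i\})$. We have $F(\pi)=\sum_{t\le|\pi|}\sum_{j\ge t}f_j(\pi_t\mid\pi_{[t-1]})$ for every sequence $\pi$. Hence, by curvature and submodularity,
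\begin{equation}\label{eq:v}
F(\pi)\ge u\sum_{t\le|\pi|} v(\pi_t,t),\qquad u\,v(i,t)\le\Delta(i,t)\le v(i,t).
\end{equation}
This proves the first claim.

Now fix $i\in\Omega$ and $t\le j\le k$. The set $\Pi_{[j]}\setminus\{i\}$ has at least $t-1$ items, and given its size it is a uniformly random subset of $\Omega\setminus\{i\}$. It can therefore be coupled to contain $R_{t-1,-i}$, so
\[
\E\big[f_j(i\mid\Pi_{[j]}\setminus\{i\})\big]\le\E\big[f_j(i\mid R_{t-1,-i})\big].
\]
Apply Lemma~\ref{lem:overlap} to $f_j$ with $O=\pi^*_{[j]}$ and $R=\Pi_{[j]}$, and take expectations. This gives
\[
f_j(\pi^*_{[j]})\le c\,\E[f_j(\Pi_{[j]})]+\sum_{t\le j}\E\big[f_j(\pi^*_t\mid R_{t-1,-\pi^*_t})\big].
\]
Summing over $j\in[k]$ proves the second claim.
\end{proof}

These lemmas, together with the sampling bounds in the appendix, give our first theorem.

\begin{theorem}\label{thm:alg}
Let $1\le k\le n$, $c\in[0,1]$ and $\varepsilon,\beta\in(0,1)$, and consider an instance of curvature $c$.
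\begin{enumerate}
\item[(i)] Given at least $288\,\kappa nk^3\varepsilon^{-2}\ln(6nk/\beta)$ two-stage uniform samples, with probability at least $1-\beta$ over the samples, Algorithm~\ref{alg} satisfies
\[
\frac{\E[F(\pi^\diamond)]}{\OPT}\ \ge\
\begin{cases}
\rho(c)-\varepsilon&\text{under Rule A},\\
\rho(\max\{c,1/2\})-\varepsilon&\text{under Rule B},\\
\frac{1-c}{1+c}-\varepsilon&\text{under Rule C}.
\end{cases}
\]
The expectation is over the algorithm's own random choices.
\item[(ii)] For fixed $c,\varepsilon,\beta$, there is an algorithm that takes $\kappa n^{O(1)}$ such samples, runs in time polynomial in its input, and returns a sequence of utility at least $(\rho(c)-\varepsilon)\OPT$ with probability at least $1-\beta$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Each estimate $\widetilde\Delta(i,t)$ uses at most two averages. The event that defines an average has probability $\frac1{kn}$ or $\frac{n-t+1}{kn}\ge\frac1{kn}$. Put $\xi=\varepsilon\OPT/3$ and apply Lemma~\ref{lem:est} with $J\le2nk$, $p=1/(kn)$ and $\eta=\varepsilon/(6k)$. With probability at least $1-\beta$, we have $|\widetilde\Delta(i,t)-\Delta(i,t)|\le\xi/k$ for all $i,t$. Taking positive parts does not increase the error, because $\Delta\ge0$.

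On this event, $|\widetilde W-W|\le\xi$ everywhere and $|\widetilde\mu-\mu|\le\xi$. Lemma~\ref{lem:weights} and the optimality of $\pi^s$ then give
\begin{equation}\label{eq:two}
\OPT\le\widetilde M+c\widetilde\mu+2\xi,\qquad
\E[F(\pi^\diamond)]=qF(\pi^s)+(1-q)\mu\ge\widetilde\mu+q(u\widetilde M-\widetilde\mu)-\xi .
\end{equation}
Suppose that
\begin{equation}\label{eq:sign}
(q-\tau(c))\,(u\widetilde M-\widetilde\mu)\ge0 .
\end{equation}
Then \eqref{eq:id} and \eqref{eq:two} imply $\E[F(\pi^\diamond)]\ge\rho(c)(\widetilde M+c\widetilde\mu)-\xi\ge(\rho(c)-\varepsilon)\OPT$.

Rule A satisfies \eqref{eq:sign} because $0\le\tau(c)\le1$.

For Rule B we may assume $c\ge1/2$, since an instance of smaller curvature also has curvature $1/2$. Thus $u\le1/2$. The function $h(z)=1/(1+z-z^2)$ is decreasing on $[0,1/2]$, and we have $q=h(r)$ and $\tau(c)=h(u)$. If $u\widetilde M>\widetilde\mu$, then $r<u$ and so $q\ge\tau(c)$. If $u\widetilde M<\widetilde\mu$, then $u\le r\le1/2$ and so $q\le\tau(c)$. In both cases \eqref{eq:sign} holds.

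For Rule C, the inequality $\widetilde\mu\le\widetilde M$ and \eqref{eq:two} give $\OPT\le(1+c)\widetilde M+2\xi$. Therefore $F(\pi^s)\ge u\widetilde M-\xi\ge\frac{u}{1+c}\OPT-3\xi$.

(ii) The case $c=1$ is trivial. Otherwise, run Rule A with parameters $\varepsilon/2$ and $\beta/2$. With probability at least $1-\beta/2$, the value of the selected candidate, namely $F(\pi^s)$ or $\mu$, is at least $(\rho(c)-\varepsilon/2)\OPT$. If the rule selects $\Pi$, return instead the sequence from Lemma~\ref{lem:whp}, computed on fresh samples with parameters $\varepsilon/2$ and $\beta/2$.
\end{proof}

Taking $\varepsilon=\beta=1/n$ in part (i) gives the ratio $\rho(c)-o(1)$. For $0<c<1$, the value $\rho(c)$ strictly exceeds both terms in \eqref{eq:old}.

\subsection{A Matching Hardness Result}
The hard instances have $m$ blocks of $w$ positions. Almost all items are \emph{poor}, and a poor item in block $a$ is worth about $1/a$. The remaining items are divided into $m$ types, and each type contains $w$ hidden \emph{good} items among many \emph{bad} ones. A good item of type $a$ earns a bonus in $f_{aw}$ that shrinks as poor items are added. A bad item earns the same total bonus, spread over $f_w,f_{2w},\dots,f_{aw}$. The two cannot be told apart on sequences that consist mostly of poor items. However, only a few bad items of each type can earn their full value together.

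\paragraph{Parameters.}
Fix integers $d\ge1$ and $m\ge2$, and real numbers $V\ge1$ and $x\in(0,1]$. Call $c\in(0,1)$ \emph{admissible} if
\[
c\le x\le c/(1-c).
\]
Theorem~\ref{thm:hard} needs only $x=c$ and $V=1/(1-c)$; the extra freedom is used for Theorem~\ref{thm:unknown}. For $a\in[m]$, set
\[
L=2d,\quad w=\lceil(V+2)Lm\rceil,\quad K=mw,\quad H=\sum_{j\in[m]}\frac1j,\quad
p_a=\frac1{a(a+1)},\quad\sigma_a=\frac{p_a}w .
\]
None of these depends on $n$ or on the choice of admissible $c$. Block $j$ consists of the positions $(j-1)w+1,\dots,jw$. Let $n$ be large and $K\le k\le n$.

\paragraph{Items.}
Choose disjoint sets $S_1,\dots,S_m\subseteq\Omega$, each of size $\lfloor\sqrt n\rfloor$, uniformly at random. Then choose independent uniformly random subsets $G_a\subseteq S_a$ of size $w$. The items of $S_a$ have type $a$; those in $G_a$ are good and the others are bad. Items outside $\bigcup_aS_a$ are poor. For $X\subseteq\Omega$, let $y(X)$ be the number of poor items in $X$, and let
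\[
s_a(X)=|X\cap S_a|,\qquad g_a(X)=|X\cap G_a|,\qquad b_a(X)=s_a(X)-g_a(X).
\]

\paragraph{Functions.}
Given integers $0\le e'\le e$ and a monotone submodular function $z$ that takes values in $[0,Z]$ and does not depend on poor items, define the set function
\begin{equation}\label{eq:gamma}
\Gamma[z,Z,e',e]=z\cdot\big((e-y)_+-(e'-y)_+\big)+Z\min\{y,e\}.
\end{equation}
Lemma~\ref{lem:gadget} in the appendix shows that it is monotone and submodular. For each $a\in[m]$, define increasing breakpoints by $e_{a,0}=0$, $e_{a,j}=jw-L$ for $0<j<a$, and $e_{a,a}=aw$. For $j\in[a]$ put $\ell_{a,j}=e_{a,j}-e_{a,j-1}$. For admissible $c$, let
\begin{align*}
z_a&=\min\{x\,b_a+(x-c)\,g_a,\ xL\},\\
A_a&=u\,p_a\,y+\frac Va\,g_a+\sigma_a\,\Gamma[c\,g_a,\ cw,\ 0,\ aw],\\
B_a&=\frac Va\big(u\,b_a+c\min\{b_a,L\}\big),\\
C_{a,j}&=\sigma_a\big(\ell_{a,j}\,s_a+L\,y+\Gamma[z_a,\ xL,\ e_{a,j-1},\ e_{a,j}]\big)\qquad(j\in[a]).
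\end{align*}
Here $z_a$ is monotone and submodular because $x\ge c$. The instance is
\[
f_{jw}=A_j+B_j+\sum_{a=j}^mC_{a,j}\quad(j\in[m]),\qquad f_t=0\quad\text{for all other }t\in[k].
\]
We will use repeatedly that, on sets of size at most $aw$,
\begin{equation}\label{eq:A}
A_a=p_a\,y+\frac Va\,g_a+c\,\sigma_a\,g_a\,(aw-y).
\end{equation}

\begin{lemma}\label{lem:valid}
For every admissible $c$, this is an instance of curvature $c$.
\end{lemma}
\begin{proof}
Suppose that $P$ is nonnegative and modular, that $Q$ is monotone and submodular, and that
\begin{equation}\label{eq:test}
u\,Q(\{i\})\le c\,P(\{i\})\quad\text{for all }i\in\Omega.
\end{equation}
Then every marginal of $i$ in $P+Q$ is at least $P(\{i\})\ge u\,(P+Q)(\{i\})$, so $P+Q$ has curvature $c$. Each of $A_a$, $B_a$ and $C_{a,j}$ has this form, with $Q$ the last summand in its definition. We check \eqref{eq:test} for the items on which $Q$ depends, using the singleton bounds of Lemma~\ref{lem:gadget}.
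\begin{itemize}
\item In $A_a$, a poor item has $P=up_a$ and $Q\le cp_a$. An item of $G_a$ has $P=V/a$ and $Q=c\sigma_aaw=c/(a+1)$. Both satisfy \eqref{eq:test}, the latter because $V\ge1$.
\item In $B_a$, a bad item of type $a$ has $P=uV/a$ and $Q=cV/a$.
\item In $C_{a,j}$, a poor item has $P=\sigma_aL$ and $Q\le x\sigma_aL$. An item of type $a$ has $P=\sigma_a\ell_{a,j}$ and $Q\le x\sigma_a\ell_{a,j}$. Both satisfy \eqref{eq:test} because $ux\le c$.\qedhere
\end{itemize}
\end{proof}

Call a sequence \emph{sparse} if its first $K$ positions contain at most $L$ items that are not poor.

\begin{lemma}\label{lem:hide}
Given $S_1,\dots,S_m$, the utility of a sparse sequence depends neither on $G_1,\dots,G_m$ nor on the admissible value of $c$.
\end{lemma}
\begin{proof}
Let $\pi$ be sparse. Grouping the terms by type, we have
\[
F(\pi)=\sum_{a\in[m]}\Big(A_a(\pi_{[aw]})+B_a(\pi_{[aw]})+\sum_{j\in[a]}C_{a,j}(\pi_{[jw]})\Big).
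\]
Fix $a$, and write $X=\pi_{[aw]}$ and $\theta_j(y)=(e_{a,j}-y)_+-(e_{a,j-1}-y)_+$. We claim that, for all $j\in[a]$,
\begin{equation}\label{eq:prefix}
z_a(\pi_{[jw]})\,\theta_j\big(y(\pi_{[jw]})\big)=z_a(X)\,\theta_j\big(y(X)\big).
\end{equation}
This is clear if $\pi_{[jw]}=X$. Otherwise $j<a$ and $|\pi|>jw$. Sparsity then gives $y(X)\ge y(\pi_{[jw]})\ge jw-L=e_{a,j}$, so both sides are zero.

The sum $\sum_{j\in[a]}\theta_j(y(X))$ telescopes to $aw-y(X)$. Sparsity also gives $z_a(X)=xs_a(X)-cg_a(X)$ and $B_a(X)=\frac Vab_a(X)$. By \eqref{eq:prefix}, the terms that contain $z_a$ therefore add up to
\[
\sigma_a\big(xs_a(X)-cg_a(X)\big)\big(aw-y(X)\big).
\]
The part that involves $g_a$ cancels the last term of \eqref{eq:A}. So the group of terms for type $a$ equals
\[
\Big(p_ay+\frac Vas_a+x\sigma_as_a(aw-y)\Big)(X)
+\sigma_a\sum_{j\in[a]}\Big(\ell_{a,j}s_a+Ly+xL\min\{y,e_{a,j}\}\Big)(\pi_{[jw]}).
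\]
This expression involves neither the good items nor $c$.
\end{proof}

Next we bound the utility of sequences that miss the good items. For a position $t$ in block $j$, let $\lambda_t(\pi)=j/a$ if $\pi$ has an item of type $a\ge j$ at that position, and let $\lambda_t(\pi)=0$ otherwise. Define the weighted average
\[
\lambda(\pi)=\frac1{wH}\sum_{j\in[m]}\ \sum_{t\text{ in block }j}\frac{\lambda_t(\pi)}j\ \in[0,1].
\]
It depends only on $\pi$ and $S_1,\dots,S_m$.

\begin{lemma}\label{lem:gap}
If $c$ is admissible and $\pi_{[K]}$ contains no good item, then
\[
\frac{F(\pi)}{\OPT}\le\rho(c)+\big(\lambda(\pi)-\tau(c)\big)\frac{uV-1}{V+c}+\frac4{H-1}.
\]
\end{lemma}
\begin{proof}
Placing $G_a$ in block $a$ for each $a$, and counting only the terms \eqref{eq:A}, shows that
\begin{equation}\label{eq:opt}
\OPT\ge\sum_{a\in[m]}w\Big(\frac Va+\frac c{a+1}\Big)\ge w\big((V+c)H-1\big).
\end{equation}
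On a set of size at most $aw$ that has no good item,
\[
A_a=p_ay,\qquad B_a\le\frac{uV}a\,s_a+VL,\qquad C_{a,j}\le\sigma_a\ell_{a,j}\,s_a+\frac{2L}{a+1}.
\]
The last bound uses $Ly\le Law$, the bound $\Gamma\le xL\,e_{a,j}\le Law$ from Lemma~\ref{lem:gadget}, and $\sigma_aaw=1/(a+1)$. Over all $j\le a\le m$, the constant terms add up to at most $(V+2)Lm\le w$.

The other terms are modular, so we can charge them to positions. Consider a position $t$ in block $j$.
\begin{itemize}
\item A poor item there contributes $\sum_{a=j}^mp_a\le1/j$.
\item An item of type $a<j$, or an empty position, contributes nothing.
\item An item of type $a\ge j$ is counted in $B_a$ and in $C_{a,j},\dots,C_{a,a}$. Since $e_{a,j-1}\ge(j-2)w$ and $p_a\le\min\{p_j,\frac1{aj}\}$, it contributes
\[
\frac{uV}a+\sigma_a(aw-e_{a,j-1})\le\frac{uV}a+(a-j+2)p_a\le\frac{uV}a+\frac1j-\frac1a+2p_j.
\]
\end{itemize}
In each case the contribution is at most $\frac1j\big(1+\lambda_t(\pi)(uV-1)\big)+2p_j$. Put $U=1+\lambda(\pi)(uV-1)$ and $D=V+c$. Summing over positions and using $\sum_jp_j\le1$ gives $F(\pi)\le w(UH+3)$. Since $0\le U\le D$ and $D\ge1$, inequality \eqref{eq:opt} yields
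\[
\frac{F(\pi)}{\OPT}\le\frac{UH+3}{DH-1}=\frac UD+\frac{3+U/D}{DH-1}\le\frac UD+\frac4{H-1}.
\]
Finally, \eqref{eq:id} with $X=V$ and $Y=1$ gives $U=\rho(c)D+(\lambda(\pi)-\tau(c))(uV-1)$.
\end{proof}

\begin{lemma}\label{lem:couple}
Fix $d,m,V,x$ and a non-adaptive algorithm with budget $n^d$. There is a random variable $\Lambda\in[0,1]$, not depending on $c$, with the following property. With probability $1-O(n^{-1/2})$ over the random sets and the algorithm's coins, for every admissible $c$ the output $\pi$ satisfies
\[
\frac{F(\pi)}{\OPT}\le\rho(c)+\big(\Lambda-\tau(c)\big)\frac{(1-c)V-1}{V+c}+\frac4{H-1}.
\]
The implicit constant depends only on $d,m,V$.
\end{lemma}
\begin{proof}
The queries are independent of $S_1,\dots,S_m$. Any $L+1$ given items all lie in $\bigcup_aS_a$ with probability at most $(m/\sqrt n)^{L+1}$. As $L=2d$, the probability that some query is not sparse is at most
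\[
n^d\binom K{L+1}\Big(\frac m{\sqrt n}\Big)^{L+1}=O(n^{-1/2}).
\]
Let $\pi^\circ$ be the algorithm's output if all queries are sparse, and the empty sequence otherwise. By Lemma~\ref{lem:hide}, $\pi^\circ$ is determined by $S_1,\dots,S_m$ and the coins, and it is the same for all admissible $c$. Given these sets and coins, each $G_a$ is still uniform in $S_a$. Hence $\pi^\circ_{[K]}$ contains a good item with probability at most $Kw/\lfloor\sqrt n\rfloor$. Set $\Lambda=\lambda(\pi^\circ)$ and apply Lemma~\ref{lem:gap}.
\end{proof}

Two choices of the parameters now give the two remaining theorems.

\begin{theorem}\label{thm:hard}
For every $c\in(0,1)$, $\varepsilon>0$ and integer $d\ge1$, there is a constant $K$ such that the following holds for all sufficiently large $n$ and all $K\le k\le n$. For every non-adaptive algorithm with budget $n^d$, even one that knows $c$, there is an instance of curvature $c$ on which, with probability $1-O(n^{-1/2})$, the output $\pi$ satisfies
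\[
F(\pi)\le\Big(\frac{1-c}{1+c-c^2}+\varepsilon\Big)\OPT .
\]
\end{theorem}
\begin{proof}
Take $x=c$ and $V=1/(1-c)$, and choose $m$ so that $4/(H-1)\le\varepsilon$. Then $c$ is admissible and the middle term in Lemma~\ref{lem:couple} vanishes. By averaging, some fixed choice of the sets $S_a$ and $G_a$ has the stated property.
\end{proof}

Call a set $I\subseteq[0,1]$ \emph{simultaneously optimizable} if, for every $\varepsilon>0$, a single non-adaptive algorithm with polynomial budget, which is not told $c$, has expected ratio at least $\rho(c)-\varepsilon$ for all $c\in I$ and all instances of curvature $c$.

\begin{theorem}\label{thm:unknown}
An interval $I\subseteq[0,1]$ with more than one point is simultaneously optimizable if and only if $I\subseteq[1/2,1]$. In that case two-stage uniform samples suffice.
\end{theorem}
\begin{proof}
If $I\subseteq[1/2,1]$, apply Theorem~\ref{thm:alg}(i) with Rule B and $\kappa=1$, taking both the accuracy and the failure probability to be $\varepsilon/2$.

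Otherwise $I$ contains points $0<c_1<c_2<1/2$ with $c_2\le c_1/(1-c_1)$. Both are admissible for $x=c_2$. Choose $V$ strictly between $1/(1-c_1)$ and $1/(1-c_2)$. Since $\tau$ is strictly decreasing on $[0,1/2]$, the constant
\[
\zeta=\frac{\tau(c_1)-\tau(c_2)}2\cdot\min\Big\{\frac{(1-c_1)V-1}{V+c_1},\ \frac{1-(1-c_2)V}{V+c_2}\Big\}
\]
is positive. Consider any algorithm with budget $n^d$. Choose $m$ with $4/(H-1)\le\zeta/4$, let $k\ge K$, and take $\Lambda$ from Lemma~\ref{lem:couple}. Let $c=c_1$ if $\E[\Lambda]\le(\tau(c_1)+\tau(c_2))/2$, and let $c=c_2$ otherwise. In either case the middle term of Lemma~\ref{lem:couple} has expectation at most $-\zeta$. For large $n$, the expected ratio is therefore at most $\rho(c)-\zeta/2$ on some instance of curvature $c$. As $\zeta$ does not depend on the algorithm or on $d$, the interval $I$ is not simultaneously optimizable.
\end{proof}

\subsection{Discussions}
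We close with four remarks.

First, some lower bound on $k$ is needed in Theorem~\ref{thm:hard}. If $k$ is bounded, then polynomially many samples suffice to estimate the utility of every sequence, by Lemma~\ref{lem:est}. The optimal ratio is thus $1$ for bounded $k$ and exactly $\rho(c)$ whenever $k\to\infty$. In particular, no sampling distribution has a better worst-case ratio than the two-stage uniform one.

Second, the bound \eqref{eq:old} should be read in expectation over the random candidate, like Theorem~\ref{thm:alg}(i). For example, let $k=1$ and $c=1/2$, and let $f_1$ be modular with value $1$ on nine tenths of the items and $0$ on the rest. Both the algorithm of \citet{YT} and Rule A return a random item, which is worthless with probability $1/10$. Theorem~\ref{thm:alg}(ii) attains the optimal ratio with any prescribed constant confidence.

Third, \citet{YT} observed that the analysis of \citet{BRS16} treats a random set as disjoint from the optimum. Lemma~\ref{lem:overlap} removes the need for this at no loss. For a uniformly random $k$-set $R$ and any set $O$, it gives $f(O)\le c\,\E[f(R)]+\sum_{i\in O}\E[f(i\mid R_{k-1,-i})]$, for all $k\le n$.

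Finally, Theorem~\ref{thm:unknown} shows that some loss is unavoidable when nothing is known about $c$. We do not claim that the ratio $(1-c)/(1+c)$ of Rule C is best possible in that setting.

\section{Appendix}

\begin{lemma}\label{lem:est}
Let $\eta,\beta\in(0,1)$, and let $E_1,\dots,E_J$ be events that are determined by the sampled sequence and have probability at least $p$ each. Suppose we draw $N\ge8\kappa p^{-1}\eta^{-2}\ln(3J/\beta)$ samples. With probability at least $1-\beta$, for every $j$, the average observation over the samples in $E_j$ is within $\eta\,\OPT$ of $\E[F(\pi)\mid E_j]$.
\end{lemma}
\begin{proof}
Fix $j$. By a Chernoff bound, the number $s$ of samples in $E_j$ is at least $Np/2$, except with probability $e^{-Np/8}\le\beta/(3J)$. Given which samples lie in $E_j$, their observations are independent and take values in $[0,\delta]$. They have mean $\E[F(\pi)\mid E_j]\le\OPT$, and hence variance at most $\delta\,\OPT$. By Bernstein's inequality, the average deviates from the mean by more than $\eta\,\OPT$ with probability at most $2e^{-s\eta^2/(3\kappa)}$. For $s\ge Np/2$ this is at most $2\beta/(3J)$. A union bound over $j$ completes the proof.
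\end{proof}

\begin{lemma}\label{lem:gadget}
The function $\Gamma=\Gamma[z,Z,e',e]$ in \eqref{eq:gamma} is normalized, monotone and submodular, and $\Gamma\le Ze$. If $i$ is poor then $\Gamma(\{i\})\le Z$, and otherwise $\Gamma(\{i\})=(e-e')\,z(\{i\})$.
\end{lemma}
\begin{proof}
Clearly $\Gamma(\emptyset)=0$. The function $\theta(y)=(e-y)_+-(e'-y)_+$ is nonnegative and nonincreasing, with $\theta(0)=e-e'$. If $i\notin X$ is not poor, then $\Gamma(i\mid X)=z(i\mid X)\,\theta(y(X))$, a product of two nonnegative factors that are nonincreasing in $X$. If $i\notin X$ is poor, then
\[
\Gamma(i\mid X)=\begin{cases}Z&\text{if }y(X)<e',\\ Z-z(X)&\text{if }e'\le y(X)<e,\\ 0&\text{if }y(X)\ge e.\end{cases}
\]
This is also nonnegative and nonincreasing in $X$, because $z$ is monotone and $0\le z\le Z$. Taking $X=\emptyset$ gives the claims about singletons. Finally, $\Gamma\le Z\big((e-y)_++\min\{y,e\}\big)=Ze$.
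\end{proof}

The last lemma uses the theorem of \citet{DS} that the random transposition shuffle of $\nu\ge2$ cards has spectral gap $2/\nu$. Equivalently, every real function $\Phi$ of a uniformly random permutation $\omega$ of $\nu$ objects satisfies
\begin{equation}\label{eq:poincare}
\operatorname{Var}(\Phi)\le\frac1{2\nu}\sum_{s<t}\E\big[(\Phi(\omega)-\Phi(\omega^{st}))^2\big]
=\frac1\nu\sum_{s<t}\E\big[(\Phi(\omega)-\Phi(\omega^{st}))_+^2\big],
\end{equation}
where $\omega^{st}$ is obtained from $\omega$ by exchanging positions $s$ and $t$.

\begin{lemma}\label{lem:whp}
Fix $c<1$ and $\varepsilon,\beta\in(0,1)$. From $\kappa n^{O(1)}$ two-stage uniform samples of an instance of curvature $c$, one can compute in polynomial time a sequence whose utility is at least $\mu-\varepsilon\,\OPT$ with probability at least $1-\beta$.
\end{lemma}
\begin{proof}
Let $T=\lceil36/(u^3\varepsilon^2\beta)\rceil$. If $k\le T$, use Lemma~\ref{lem:est} to estimate the utility of every sequence of length $k$ within $\varepsilon\OPT/2$, and return the best one. Assume from now on that $k>T$.

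We first isolate the items that could cause large fluctuations. By Lemma~\ref{lem:est}, we can estimate all values $\Delta(i,T)$ within $\OPT/T$, with failure probability $\beta/3$. Let $Y$ consist of the $T$ items with the largest estimates. Recall that $v(i,t)=\sum_{j\ge t}f_j(\{i\})$, which is nonincreasing in $t$. Applying \eqref{eq:v} to any ordering of $Y$ shows that some $i_0\in Y$ has $\Delta(i_0,T)\le v(i_0,T)\le\OPT/(uT)$. Hence, for all $i\notin Y$ and $T\le t\le k$,
\begin{equation}\label{eq:light}
v(i,t)\le\frac{\Delta(i,T)}u\le\frac{\Delta(i_0,T)+2\,\OPT/T}u\le\frac{3\,\OPT}{u^2T}.
\end{equation}

The \emph{pattern} of a sequence of length $k$ records its first $T$ items and, for each item of $Y$, its position or the fact that it is absent. There are at most $(n+1)^{2T}$ patterns. View $\Pi$ as the beginning of a random permutation of $\Omega$. Any possible pattern is forced by fixing the positions of at most $2T$ items, so a sample has length $k$ and that pattern with probability at least $n^{-2T}/k$. Using Lemma~\ref{lem:est} on fresh samples, estimate the conditional mean of $F(\Pi)$ for each pattern within $\varepsilon\OPT/4$, with failure probability $\beta/3$. Return a uniformly random sequence $\Pi'$ with the pattern whose estimate is largest. Since $\mu$ is a weighted average of the conditional means, $\E[F(\Pi')]\ge\mu-\varepsilon\OPT/2$.

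It remains to bound the variance of $F(\Pi')$. Call a position in $[k]$ free if the pattern does not fill it. The free positions all exceed $T$. They are filled uniformly, without repetition, from the items that are neither in $Y$ nor among the first $T$. After adding dummy positions beyond $k$, this is a uniformly random permutation of those items. Exchanging positions $s<t$ has no effect if $s>k$. If $s\le k$, the only item removed from any prefix is $\Pi'_s$, so the utility falls by at most $v(\Pi'_s,s)$. By \eqref{eq:poincare}, \eqref{eq:light} and \eqref{eq:v},
\[
\operatorname{Var}(F(\Pi'))\le\E\sum_{s\text{ free}}v(\Pi'_s,s)^2\le\frac{3\,\OPT}{u^2T}\cdot\frac{\OPT}u\le\frac{\varepsilon^2\beta}{12}\,\OPT^2 .
\]
By Chebyshev's inequality, $F(\Pi')$ falls more than $\varepsilon\OPT/2$ below its mean with probability at most $\beta/3$. The three failure probabilities add up to at most $\beta$.
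\end{proof}

\begin{thebibliography}{9}

\bibitem[Asadpour et~al.(2022)]{ANSS}
A.~Asadpour, R.~Niazadeh, A.~Saberi and A.~Shameli.
Sequential submodular maximization and applications to ranking an assortment of products.
\emph{ACM Conference on Economics and Computation}, 2022. arXiv:2002.09458.

\bibitem[Balkanski et~al.(2016)]{BRS16}
E.~Balkanski, A.~Rubinstein and Y.~Singer.
The power of optimization from samples.
\emph{Advances in Neural Information Processing Systems 29}, 2016.

\bibitem[Balkanski et~al.(2017)]{BRS17}
E.~Balkanski, A.~Rubinstein and Y.~Singer.
The limitations of optimization from samples.
\emph{ACM Symposium on Theory of Computing}, 2017. arXiv:1512.06238.

\bibitem[Conforti and Cornu\'ejols(1984)]{CC}
M.~Conforti and G.~Cornu\'ejols.
Submodular set functions, matroids and the greedy algorithm: Tight worst-case bounds and some generalizations of the Rado--Edmonds theorem.
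\emph{Discrete Applied Mathematics} 7:251--274, 1984.

\bibitem[Diaconis and Shahshahani(1981)]{DS}
P.~Diaconis and M.~Shahshahani.
Generating a random permutation with random transpositions.
\emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 57:159--179, 1981.

\bibitem[Tang and Yuan(2024)]{TY}
S.~Tang and J.~Yuan.
Non-monotone sequential submodular maximization.
\emph{AAAI Conference on Artificial Intelligence}, 2024. arXiv:2308.08641.

\bibitem[Yuan and Tang(2024)]{YT}
J.~Yuan and S.~Tang.
Learning submodular sequencing from samples.
arXiv:2409.05265, 2024.

\bibitem[Yuan et~al.(2025)]{YCGT}
J.~Yuan, Q.~Cai, X.~Gao and S.~Tang.
Learning submodular sequencing from samples.
\emph{ECML PKDD}, pages 219--234, 2025.

\end{thebibliography}
\end{document}
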